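# Style Before Label: A Sharp Exponential Width Threshold for Hebbian Soft Winner-Take-All Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

SoftHebb is a local, unsupervised learning rule for soft winner-take-all (WTA) networks. It has been argued to minimize the cross-entropy of labels that it never sees, provided that there is one neuron for every combination of label and style. Here we show that this width cannot in general be reduced. We construct inputs with two labels and $N$ styles on which two neurons can represent the Bayes classifier, yet every stable equilibrium with $K$ neurons, at every temperature, is within $O(K/N)$ of chance. For Gaussian inputs we find the exact exponent. If the label lies in a coordinate of variance $\gamma<1$, beside $m$ style coordinates of variance one, the critical width is $\gamma^{-m/2+o(m)}$. Below it, every stable equilibrium is exponentially insensitive to the label. Above it, likelihood-maximizing layers at low temperature beat chance by a constant. Underlying this threshold is a structural law: local stability alone forces the neurons to obey the reverse water-filling formula of rate–distortion theory in a single coordinate, however far the layer is from optimal.

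## 1 Introduction

Moraitis et al. (2021) introduced SoftHebb, which trains a softmax layer by Hebbian plasticity, and interpreted the layer as a mixture model. In their account, an input has a hidden cause made up of a label and a style, such as a digit and a handwriting. They argue that a layer which learns the causes also minimizes the cross-entropy of the labels.

**One neuron per cause.** That argument takes the number of neurons to equal the number of causes. Styles can be exponentially numerous, so in practice the layer is much narrower. One might hope that a narrow layer merges styles and keeps the labels apart, at least with a good temperature or initialization. To rule this out, a lower bound must cover every state in which learning can settle.

**Low-variance features in clustering.** Unsupervised learning is known to neglect weak features. Ritter & Schulten (1988) and Rose et al. (1990) computed when particular symmetric states become unstable to a new direction. Xue et al. (2023) proved feature suppression for linear contrastive models. For $K$-means on Gaussian data, Tarpey et al. (1995) showed that globally optimal centres span a leading eigenspace. This excludes the weakest of $m+1$ coordinates only when $K\le m+1$. Luschgy & Pagès (2014) bound the number of coordinates in use from below.

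**Reverse water-filling.** Rate–distortion theory suggests more: an ideal code should leave in each Gaussian coordinate the smaller of its variance and a common "water level" (Cover & Thomas, 2006). Zhao et al. (2026) use this as an idealized model of a trained quantizer, and Liberty et al. (2026) observe that $K$-means ignores weak coordinates. However, the classical theorem concerns the leading term of the total distortion. It constrains neither one coordinate among many nor a code that is only locally optimal. The closest result of the latter kind concerns lattices and uniform sources, where local optimality implies white error (Agrell & Allen, 2023, extending Zamir & Feder, 1996).

**Our contributions.** We prove a width lower bound for arbitrary style distributions, and deduce that one neuron per cause can be necessary up to a constant factor. For Gaussian inputs we determine the critical exponent and the error on both sides of it. To our knowledge, these are the first exponential lower bounds of this kind for all stable equilibria, and the first derivation of single-coordinate water-filling from local stability.

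Bounding the boundary of a cluster by second-order conditions is an idea of Qian et al. (2020) and Chen et al. (2020). Our main new tool, Lemma 4.2, is inspired by Talagrand's positivity principle (see Panchenko, 2013) and by the competing particles of Ruzmaikina & Aizenman (2005), but uses neither result.

## 2 Theoretical Results

**Overview of the derivation.** To respond to the label, a layer must place boundaries between neurons across the label direction. Stability limits how much boundary a neuron can have, and the limit is tighter when more style is left unexplained. Comparing the two gives the general bound. For the sharp bound we perturb all neurons together, after showing that competing neurons cannot lie on opposing sides of an input. Proofs are in the Methods section.

**Definition 2.1 (The inputs).** The input is $x=(z,s)$, with content $z$ and style $s\in\mathbb R^m$, each bounded or Gaussian. The label $L$ is uniform on $\{\pm1\}$, and $(L,z)$ is independent of $s$.

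**Definition 2.2 (The layer).** There are $K$ neurons, with unit weight vectors $w_j=(v_j,c_j)$, positive priors $\pi_j$ summing to one, and inverse temperature $\beta>0$. We set

$$u_j=w_j\cdot x,\qquad y_j=\frac{\pi_je^{\beta u_j}}{\sum_i\pi_ie^{\beta u_i}},\qquad f(x)=\frac1\beta\log\sum_i\pi_ie^{\beta u_i}. \tag{1}$$

The *winner* $k$ is a neuron sampled from $y(x)$. With biases $\log\pi_j$, the expected SoftHebb updates give the flow

$$\dot w_j=\mathbb E[y_j(x-u_jw_j)],\qquad \dot\pi_j=\mathbb E y_j-\pi_j. \tag{2}$$

**Definition 2.3 (Stable and optimal layers).** A layer is *stable* if there are numbers $\lambda_j$ such that

$$\mathbb E[y_jx]=\lambda_jw_j, \tag{3}$$

$$\frac\beta2\,\mathbb E\sum_{i,j}y_iy_j\big((\xi_i-\xi_j)\cdot x\big)^2\le\sum_j\lambda_j|\xi_j|^2\quad\text{for all }\xi_j\perp w_j. \tag{4}$$

These say that the likelihood objective $\mathbb Ef$ has zero gradient and negative semidefinite Hessian on the product of spheres. A layer is *optimal* if it maximizes $\mathbb Ef$, either with uniform priors or over the priors too, deleting neurons of zero prior. Optimal layers are stable.

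**Theorem 2.4 (Where learning ends).** *Let the priors be frozen or follow (2). For almost every initialization with unit weights, if the flow converges, then its limit is stable after neurons of zero prior are deleted. For bounded inputs the flow always converges.*

### 2.1 Sensitivity and label cross-entropy

We measure the layer's dependence on content by

$$\mathcal S=\mathbb E\,\big\|y-\mathbb E[y\mid s]\big\|_1 .$$

Let $H_B$ be the infimum of the cross-entropy over logistic readouts of $y$ with weights in $[-B,B]$ and any bias. The logistic loss is 1-Lipschitz, and $\mathbb E[y\mid s]$ is independent of $L$. Therefore

$$H_B\ge\log2-B\,\mathcal S. \tag{5}$$

Likewise, if labels are assigned to neurons, the winner's label is correct with probability at most $(1+\mathcal S)/2$.

### 2.2 The styles must be covered first

**Theorem 2.5 (The covering bound).** *Suppose that $\mathbb Ez=0$, $|z|\le a$, and $\mathbb E|g(z)-\mathbb Eg(z)|\le h\,\mathbb E|\nabla g(z)|$ for all smooth $g$. Let $\mu_K$ be the supremum, over $K$ lines through the origin, of the probability that $s$ is within distance $2\sqrt{ahm}$ of their union. Then every stable layer, for any $\beta$ and any priors, satisfies*

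$$\boxed{\mathcal S\le3\mu_K.}$$

The hypothesis on $z$ is an $L^1$ Poincaré inequality. It allows sharply clustered classes with a small overlap, as in Section 3.

### 2.3 The critical width for Gaussian inputs

Now fix $\gamma,d\in(0,1)$ and let

$$z\sim\mathcal N(0,\gamma),\qquad s\sim\mathcal N(0,I_m),\qquad L=\operatorname{sign}z .$$

The overall scale of the input is immaterial, since $\beta$ absorbs it.

**Theorem 2.6 (The sharp threshold).**

*(a) If $d>\gamma$, there is $c>0$ such that, for large $m$, every stable layer with $K\le d^{-m/2}$ and $\beta\le e^{cm}$ has $\mathcal S\le e^{-cm}$. In particular, $H_B\ge\log2-Be^{-cm}$.*

*(b) If $d<\gamma$, let $K=\lfloor d^{-m/2}\rfloor$, $\beta/\sqrt m\to\infty$ and $\beta\le e^{o(m)}$. Then every sequence of optimal layers has $\limsup H_1<\log2$.*

Thus any fixed variance deficit, however small, costs exponentially many neurons.

### 2.4 Stability implies water-filling

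Define

$$\theta_j=\frac{\mathbb E[u_j\mid k=j]}{\sqrt m},\qquad D_j=1-\theta_j^2,\qquad M_j=\operatorname{Var}(z\mid k=j).$$

Asymptotically, $D_j$ is the style variance per coordinate that neuron $j$ leaves unexplained.

**Theorem 2.7 (The water-filling law).** *For any sequence of stable layers with $m\to\infty$, $K\le d^{-m/2}$ and $\beta\le e^{o(m)}$,*

$$\boxed{M_k-\min(\gamma,D_k)\to0\quad\text{in probability.}}$$

*Moreover, $\liminf\mathbb EM_k\ge\min(\gamma,d)$. If the layers are optimal, $K=\lfloor d^{-m/2}\rfloor$ and $\beta/\sqrt m\to\infty$, then $\mathbb EM_k\to\min(\gamma,d)$.*

In other words, the best mean squared error for recovering the content from the winner is $\min(\gamma,K^{-2/m})+o(1)$.

## 3 A Worked Example

We now give an example with unit-norm inputs, finitely many causes and clustered labels.

Let $N\le(4/3)^{(m-1)/2}$. By the cap bound (F3) below, we can greedily choose unit vectors $\sigma_1,\dots,\sigma_N\in\mathbb R^m$ with $|\sigma_i\cdot\sigma_j|<1/2$ for $i\ne j$. Draw a style index $S$ uniformly. Independently of $S$, draw $L$ and an angle $\vartheta$ whose conditional density is proportional to $e^{\kappa L\cos\vartheta}$. Put

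$$x=\big(a\cos\vartheta,\ a\sin\vartheta,\ \sqrt{1-a^2}\,\sigma_S\big).$$

There are $2N$ causes $(L,S)$. Fix $\kappa$ large enough that the Bayes accuracy exceeds 99%. Two neurons with opposite weights along the first axis, equal priors and $\beta=\kappa/a$ compute the label posterior exactly.

The density of $\vartheta$ is bounded above and below, so Theorem 2.5 applies with $h=C_\kappa a$. Take $a=c_\kappa/\sqrt m$, with $c_\kappa$ so small that $2\sqrt{ahm}<\frac12\sqrt{1-a^2}$. A line that covers a style then makes an angle below $30^\circ$ with it. Distinct style lines make angles above $60^\circ$, so each line covers at most one style. Hence every stable layer satisfies

$$\boxed{H_B\ge\log2-3BK/N.}$$

By Theorem 2.4, SoftHebb converges to such a layer from almost every initialization, at every temperature. With bounded readout weights, a constant gain in cross-entropy requires the number of neurons to be a constant fraction of the number of causes.

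## 4 Methods

We use the following standard facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** Suppose a density is a log-concave function times the density of $\mathcal N(0,\Sigma)$, with $\Sigma\preceq I$. Its covariance is at most $\Sigma$ (Brascamp & Lieb, 1976). Under it, a 1-Lipschitz function deviates from its mean by $t$ or more with probability at most $2e^{-t^2/2}$ (Ledoux, 2001). In dimension one, it is the image of that Gaussian under an increasing 1-Lipschitz map (Caffarelli, 2000).
- **(F3)** For $\hat s$ uniform on the unit sphere of $\mathbb R^m$ and a unit vector $c$, the variable $1-(c\cdot\hat s)^2$ has law $\mathrm{Beta}(\frac{m-1}2,\frac12)$. It is therefore at most $D$ with probability at most $D^{(m-1)/2}$. Also, $\mathbb P(c\cdot\hat s\ge t)=(1-t^2)^{m/2}e^{o(m)}$ for fixed $t\in(0,1)$.

### 4.1 Proofs for general inputs

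**Proof of Theorem 2.4.** Write $\pi_j=t_j^2$ and

$$\Phi=\mathbb E\log\sum_jt_j^2e^{\beta u_j}-|t|^2 .$$

Then (2) becomes $\dot w=\beta^{-1}\nabla_w\Phi$ and $\dot t=\frac14\nabla_t\Phi$, with spherical gradients in $w$. Since $\frac{d}{d\tau}|t|^2=1-|t|^2$ along the flow, each trajectory stays in a compact subset of $\{t\ne0\}$.

For bounded inputs $\Phi$ is analytic, and precompact trajectories of analytic gradient flows converge (Łojasiewicz, 1984). If (4) fails at an equilibrium, the linearized flow has a positive eigenvalue there. By the centre-stable manifold theorem and a countable covering, the points converging to such equilibria form a null set (Shub, 1987; Panageas & Piliouras, 2017). For frozen priors, omit the equation for $t$. ∎

**Proof of Theorem 2.5.** In (4), let $\xi_j$ be the projection of a unit vector $e$ onto $w_j^\perp$, and let the other perturbations vanish. This gives

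$$\beta\,\mathbb E\big[y_j(1-y_j)\,(e\cdot(x-u_jw_j))^2\big]\le\lambda_j. \tag{6}$$

Let $\mathcal G$ be the event that $s$ is farther than $2\sqrt{ahm}$ from every $\mathbb Rc_j$. Summing (6) over the $m$ style axes gives

$$\beta\,\mathbb E[1_{\mathcal G}\,y_j(1-y_j)]\le\frac{\lambda_j}{4ah}.$$

Put $T=\sum_j\mathbb E[1_{\mathcal G}|\nabla_zy_j|]$. Since $\nabla_zy_j=\beta y_j\sum_{i\ne j}y_i(v_j-v_i)$,

$$T\le2\beta\sum_j|v_j|\,\mathbb E[1_{\mathcal G}\,y_j(1-y_j)]\le\frac1{2ah}\sum_j\lambda_j|v_j| .$$

By (3), $\lambda_jv_j=\mathbb E[y_jz]$. On $\mathcal G$ we use $|\mathbb E[y_jz\mid s]|\le ah\,\mathbb E[|\nabla_zy_j|\mid s]$, which follows from the hypotheses on $z$. Off $\mathcal G$ we use $\sum_jy_j|z|\le a$. Thus

$$\sum_j\lambda_j|v_j|\le ahT+a\mu_K,$$

and so $hT\le\mu_K$. Finally, $\mathcal S\le hT+2\,\mathbb P(\mathcal G^c)\le3\mu_K$. ∎

### 4.2 Gaussian inputs: notation and identities

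Consider stable layers with $K\le d^{-m/2}$ and $\beta\le e^{o(m)}$, along any sequence $m\to\infty$. Constants $C$ depend only on $\gamma$ and $d$.

A quantity is *negligible*, written $\mathrm{ngl}$, if it is $O(e^{-cm})$ for some $c>0$. An event is negligible if its probability is. We write $X\lessapprox Y$ if $\{X>Y+\epsilon\}$ is negligible for every $\epsilon>0$, and $X\approx Y$ if $|X-Y|\lessapprox0$.

Given $x$, draw two independent winners $k,l$. Define the *boundary measure* on triples $(x,k,l)$ by

$$d\nu=\frac\beta{\sqrt m}\,1_{\{k\ne l\}}\,d\mathbb P .$$

Every function that we integrate against $\nu$ has second moment polynomial in $m$ under $\mathbb P$. By Cauchy–Schwarz, negligible events therefore contribute negligibly to these integrals.

Let $p_j=\mathbb Ey_j$, $R=|s|$ and $\hat s=s/R$, and define

$$\zeta_j=\sqrt m\,v_j,\qquad \hat z_j=\theta_j\zeta_j,\qquad r_j=z-\hat z_j,\qquad \tilde r_j=z-u_jv_j,$$

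$$\rho_j=\frac{s-u_jc_j}{\sqrt m},\qquad n_j=c_j-(c_j\cdot\hat s)\hat s,\qquad \omega_j=\frac{\nu(k=j)}{p_j},\qquad A=\mathbb E[\theta_k\zeta_k^2].$$

By (3) and (4), $\lambda_j=\sqrt m\,p_j\theta_j\ge0$ and $\hat z_j=\mathbb E[z\mid k=j]$. Condition (4) reads

$$\frac12\int\big((\xi_k-\xi_l)\cdot x\big)^2d\nu\le\mathbb E[\theta_k|\xi_k|^2]. \tag{7}$$

For any numbers $g_j\ge0$, (6) gives

$$\int g_k|\rho_k|^2d\nu\le\mathbb E[\theta_kg_k],\qquad\int g_k\tilde r_k^2\,d\nu\le\mathbb E[\theta_kg_k]. \tag{8}$$

We need two integrations by parts. First, $\partial_zy_j=\beta y_j\sum_iy_i(v_j-v_i)$. For Lipschitz functions $g_j(z)$, Gaussian integration by parts and the symmetry of $k,l$ give

$$\mathbb E[zg_k-\gamma g_k']=\frac\gamma2\int(g_k-g_l)(\zeta_k-\zeta_l)\,d\nu. \tag{9}$$

In particular, $\frac\gamma2\int(\zeta_k-\zeta_l)^2d\nu=A$.

Second, fix $z$ and $R$. On the unit sphere, $c_j\cdot\hat s$ has gradient $n_j$ and Laplacian $-(m-1)\,c_j\cdot\hat s$, while $y_j$ has gradient $\beta Ry_j\sum_iy_i(n_j-n_i)$. For polynomials $g_j(z)$, Green's identity therefore gives

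$$\int\frac{R^2}m\,g_k\,(n_k-n_l)\cdot n_k\,d\nu=\frac{m-1}m\,\mathbb E\Big[g_k\,\frac{c_k\cdot s}{\sqrt m}\Big]. \tag{10}$$

**Lemma 4.1 (Typical winners).** *We have $R/\sqrt m\approx1$ and*

$$\frac{u_k}{\sqrt m}\approx c_k\cdot\hat s\approx\theta_k,\qquad d\lessapprox D_k,\qquad |n_k|^2\lessapprox D_k,$$

$$\rho_k\approx D_k\hat s-\theta_kn_k,\qquad|\rho_k|^2\approx D_k,\qquad\omega_k\lessapprox\theta_k/D_k .$$

**Proof.** Gaussian concentration gives $R/\sqrt m\approx1$ and $z/\sqrt m\approx0$. Each $y_j$ is log-concave, so (F2) applies to $x$ given $k=j$. It yields $u_k/\sqrt m\approx\theta_k$ and $\theta_kv_k\approx z/\sqrt m\approx0$. Hence $c_k\cdot\hat s\approx\theta_k$, and (F3) with a union bound over neurons gives $d\lessapprox D_k$. The statements about $n_k$ and $\rho_k$ follow by substitution, using $|c_k|^2=1-v_k^2$.

For the last claim, let $\mathcal B$ be the negligible event $|\rho_k|^2<D_k-\epsilon$. Whenever $D_j>\epsilon$, (8) gives

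$$\omega_j\le\frac{\theta_j}{D_j-\epsilon}+\frac\beta{\sqrt m}\,\mathbb P(\mathcal B\mid k=j).$$

The last term has negligible mean over the winner, so Markov's inequality finishes the proof. ∎

### 4.3 A positivity principle for competing neurons

The idea is to resample a small part of the style. Stability limits how many neurons were close to winning beforehand. There are too few of them for the fresh noise to lift two negatively correlated neurons to the top together.

**Lemma 4.2 (Positivity).** *For each $\delta\in(0,1)$, the event*

$$\mathcal E=\{\theta_k\ge\delta,\ \ c_k\cdot c_l\le\theta_k\theta_l-\delta\}$$

*is negligible.*

**Proof.**

*1. Counting near-winners.* Let $y_j^\Delta$ be the output of neuron $j$ when $u_j$ alone is increased by $\Delta$. It is jointly log-concave in $(x,\Delta)$. By (F1), $\log\mathbb Ey_j^\Delta$ is concave, and its derivative at zero is $\sqrt m\,\omega_j$. Also $y_j^\Delta=e^{\beta\Delta}y_j/(1-y_j+e^{\beta\Delta}y_j)$. Hence

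$$\mathbb Ey_j^\Delta\le p_je^{\sqrt m\,\omega_j\Delta},\qquad\min(1,e^{\beta\Delta}y_j)\le2y_j^\Delta. \tag{11}$$

*2. Resampling.* Fix a small $\tau>0$ and put $\alpha=\sqrt{1-\tau}$. Draw $g'\sim\mathcal N(0,I_m)$ independently of $(x,k,l)$, and set

$$s'=\alpha s+\sqrt\tau g',\qquad g=\sqrt\tau s-\alpha g',\qquad x'=(z,s').$$

Then $x'$ has the law of $x$, and $g$ is standard Gaussian and independent of $x'$. Since $f$ is 1-Lipschitz, $(f(x)-f(x'))/\sqrt m\approx0$. Since $g'$ is independent of $k$, we have $c_k\cdot(s-s')/\sqrt m\approx(1-\alpha)\theta_k$.

Put $\Delta_j=(\tau\theta_j/2+\tau^2)\sqrt m$. As $1-\alpha\le(\tau+\tau^2)/2$, outside a negligible event we have $y_k(x)\le e^{\beta\Delta_k}y_k(x')$, and likewise for $l$. By (11), on the same event,

$$y_k(x)\le2y_k^{\Delta_k}(x'),\qquad y_l(x)\le2y_l^{\Delta_l}(x'). \tag{12}$$

Let $n_j'$ be the projection of $c_j$ orthogonal to $s'$. We have $c_k\cdot s'/|s'|\approx\alpha\theta_k$, and $g\cdot s'/|s'|$ is standard normal. Therefore

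$$\frac{n_k'\cdot g}{\sqrt{\tau m}}\approx\theta_k,\qquad|n_k'|^2\lessapprox D_k+\tau,\qquad n_k'\cdot n_l'\lessapprox c_k\cdot c_l-\theta_k\theta_l+\tau. \tag{13}$$

*3. The cost of a negative overlap.* We may restrict to neurons with $D_j\ge d/2$. For these put $b_j=\theta_j/D_j$ and

$$V_{ij}=b_in_i'+(b_j+\delta^2)n_j',\qquad Z_{ij}=\exp\Big(\sqrt{\tau m}\,V_{ij}\cdot g-\frac{\tau m}2|V_{ij}|^2\Big).$$

For fixed $i,j$, we have $\mathbb E[Z_{ij}\mid x']=1$. On $\mathcal E$, outside a negligible event, (13) gives

$$\begin{aligned}\frac{\log Z_{kl}}{\tau m}&\ge\frac{b_k\theta_k}2+\frac{b_l\theta_l-\delta^4D_l}2+\delta b_k(b_l+\delta^2)-C\tau\\&\ge\frac{b_k\theta_k+b_l\theta_l}2+\frac{\delta^4}2-C\tau .\end{aligned}$$

By Lemma 4.1 we may also assume that $\sqrt m\,\omega_k\Delta_k\le\tau m(b_k\theta_k/2+C\tau)$, and likewise for $l$. For small enough $\tau$, with $c=\tau\delta^4/4$, it follows that

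$$Z_{kl}\ge\exp\big(\sqrt m\,\omega_k\Delta_k+\sqrt m\,\omega_l\Delta_l+cm\big). \tag{14}$$

*4. Summing over pairs.* Let $\mathcal E'$ be the part of $\mathcal E$ where $D_k,D_l\ge d/2$ and both (12) and (14) hold. Put

$$Y=\sum_jy_j^{\Delta_j}(x')\,e^{-\sqrt m\,\omega_j\Delta_j}.$$

By (11), $\mathbb EY\le1$. Given $(x',g)$, the pair $(i,j)$ is drawn with probability $y_i(x)y_j(x)$. Applying (12) and (14), and then averaging over $g$, we get

$$\mathbb P(\mathcal E'\mid x')\le\min(1,4Y^2e^{-cm})\le2Ye^{-cm/2}.$$

Thus $\mathcal E'$ is negligible, and so is $\mathcal E$. ∎

For small $\epsilon>0$, let $\mathcal T$ be the event that the relations of Lemma 4.1 hold within $\epsilon$ for both winners and that

$$\max(\theta_k,\theta_l)<\epsilon\quad\text{or}\quad n_k\cdot n_l\ge-C\epsilon. \tag{15}$$

Its complement is negligible by the two lemmas, since $n_k\cdot n_l\approx c_k\cdot c_l-\theta_k\theta_l$. On $\mathcal T$ we have $|\rho_k|^2\ge d/2$. Also $\mathbb E\theta_k\le\mathbb E|x|/\sqrt m\le2$. Thus (8) gives

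$$\nu(\mathcal T)\le C,\qquad\int_{\mathcal T}\zeta_k^2\,d\nu\le CA,\qquad\int\tilde r_k^2\,d\nu\le2. \tag{16}$$

### 4.4 The main inequality

**Lemma 4.3 (Joint perturbation).** *Fix $\delta>0$. Let $\eta_j\in[0,1]$ vanish whenever $\theta_j<\delta$, and put $\bar\eta=\max_j\eta_j$. For every sufficiently small $\epsilon>0$,*

$$\mathbb E\Big[\theta_k\Big(\zeta_k^2(D_k-\gamma)+2\eta_k(\gamma-M_k)-\eta_k^2(1-M_k)\Big)\Big]\le C\epsilon(A+\bar\eta)+\mathrm{ngl}. \tag{17}$$

**Proof.** Let $e_0$ be the content axis and $e_1,\dots,e_m$ the style axes. For each $i\in\{1,\dots,m\}$, apply (7) with $\xi_j$ the projection of $\zeta_je_i/\sqrt m-\eta_jc_{j,i}e_0$ onto $w_j^\perp$. Summing over $i$ gives

$$\frac12\int|T_k-T_l|^2d\nu\le\mathbb E[\theta_k(\zeta_k^2+\eta_k^2)],\qquad T_j=\zeta_j\rho_j-\eta_j\tilde r_jc_j. \tag{18}$$

Set

$$G_j=D_j\zeta_j-\eta_j\theta_jr_j,\qquad Q_j=\theta_j\zeta_j+\eta_jr_j,\qquad\Lambda_j^2=\zeta_j^2+\eta_j^2\tilde r_j^2 .$$

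On $\mathcal T$ we have $|r_k-\tilde r_k|\le\epsilon|\zeta_k|$. Hence $|G_k|,|Q_k|\le C\Lambda_k$ and

$$T_k=G_k\hat s-Q_kn_k+O(\epsilon\Lambda_k).$$

The two leading terms are orthogonal. For the second we use the identity

$$|Q_kn_k-Q_ln_l|^2=Q_k^2(n_k-n_l)\cdot n_k+Q_l^2(n_l-n_k)\cdot n_l+(Q_k-Q_l)^2\,n_k\cdot n_l .$$

By (15), the last term is at least $-C\epsilon(\Lambda_k^2+\Lambda_l^2)$. Indeed, either $n_k\cdot n_l\ge-C\epsilon$, or both $\theta$'s are below $\epsilon<\delta$, in which case $|Q_j|\le\epsilon|\zeta_j|$ for $j=k,l$.

By (16), $\int_{\mathcal T}\Lambda_k^2\,d\nu\le C(A+\bar\eta)$. The same bound holds for $\mathbb E[1_{\mathcal T}Q_k^2]$. We now integrate and apply (10) with $g_j=Q_j^2$. Since $R^2/m$ and $c_k\cdot s/\sqrt m$ are within $C\epsilon$ of $1$ and $\theta_k$ on $\mathcal T$,

$$\frac12\int|T_k-T_l|^2d\nu\ge\frac12\int(G_k-G_l)^2d\nu+\mathbb E[\theta_kQ_k^2]-C\epsilon(A+\bar\eta)-\mathrm{ngl}. \tag{19}$$

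Because $\mathbb E[r_k\mid k]=0$,

$$\mathbb E[\theta_kQ_k^2]=\mathbb E[\theta_k(\theta_k^2\zeta_k^2+\eta_k^2M_k)].$$

Finally, use $X^2\ge2XY-Y^2$ with $X=G_k-G_l$ and $Y=\gamma(\zeta_k-\zeta_l)$. By (9),

$$\begin{aligned}\frac12\int(G_k-G_l)^2d\nu&\ge2\,\mathbb E[zG_k-\gamma G_k']-\gamma A\\&=2\,\mathbb E\big[\theta_k\big(D_k\zeta_k^2+\eta_k(\gamma-M_k)\big)\big]-\gamma A .\end{aligned}$$

Substitute these two expressions into (19) and compare with (18). Since $\theta_k^2=1-D_k$, the result is (17). ∎

### 4.5 Proofs of the Gaussian theorems

**Proof of Theorem 2.6(a).** Take $\eta=0$ in (17). Since $d\lessapprox D_k$, we get $(d-\gamma-C\epsilon)A\le\mathrm{ngl}$. Thus $A$ is negligible.

Let $y''$ be the output when $z$ is replaced by an independent copy $z''$. Jensen's and Pinsker's inequalities give

$$\begin{aligned}\mathcal S^2&\le\mathbb E\big[\mathrm{KL}(y\|y'')+\mathrm{KL}(y''\|y)\big]\\&=\beta\,\mathbb E\Big[(z-z'')\sum_j(y_j-y_j'')v_j\Big]=\frac{2\beta A}{\sqrt m}.\end{aligned}$$

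So $\mathcal S$ is negligible along every sequence with $\beta\le e^{o(m)}$. If (a) failed, there would be $m_n\to\infty$ and stable layers with $\beta\le e^{m_n/n}$ and $\mathcal S>e^{-m_n/n}$. This is a contradiction. ∎

**Proof of Theorem 2.7.** Put $U_j=\gamma-M_j$ and $W_j=(\gamma-D_j)_+$. By (F2), $0\le U_j\le\gamma$. We must show that $U_k-W_k\to0$ in probability. The event $\theta_k>1$ is negligible, and we disregard it.

*1. $A$ is bounded.* With $\eta=0$, (17) reads

$$(1-\gamma-C\epsilon)A\le\mathbb E[\theta_k\hat z_k^2]+\mathrm{ngl}.$$

The right side is $O(1)$.

*2. $(W_k-U_k)_+\to0$.* Fix $\delta>0$ and let $J=\{j:M_j\ge D_j+\delta\}$. On $J$ we have $\theta_j^2\ge1-\gamma$. So on $\mathcal T\cap\{k\in J\}$, (15) gives $(n_k-n_l)\cdot n_k\le D_k+C\epsilon$. On $\mathcal T$ we also have $r_k^2\le\tilde r_k^2+C\epsilon(\tilde r_k^2+\zeta_k^2)$.

Apply (10) with $g_j=1_J(j)\,r_j^2$, then (16), and then (8):

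$$\begin{aligned}\mathbb E[1_J(k)\theta_kM_k]&\le\int_{\mathcal T}1_J(k)D_k\tilde r_k^2\,d\nu+C\epsilon+o(1)\\&\le\mathbb E[1_J(k)\theta_kD_k]+C\epsilon+o(1).\end{aligned}$$

Hence $\delta\sqrt{1-\gamma}\;\mathbb P(k\in J)\le C\epsilon+o(1)$. As $\epsilon$ is arbitrary, $\mathbb P(k\in J)\to0$.

*3. The value of $\theta_k$ does not predict $z^2$.* Let $\Psi=x\cdot\nabla f$, so that $|\Psi|\le|x|$. Gaussian integration by parts and Cauchy–Schwarz give

$$\frac\beta2\,\mathbb E(u_k-u_l)^2=\mathbb E[x^\top\nabla^2f\,x]=\mathbb E\big[(z^2/\gamma+R^2-m-2)\Psi\big]=O(m).$$

Thus $\frac1m\int(u_k-u_l)^2d\nu\to0$. By (16), and since $\epsilon$ is arbitrary, $\int(\theta_k-\theta_l)^2d\nu\to0$.

Let $\chi$ be bounded and Lipschitz, and let $g(z)$ be $z$ clipped to $[-b,b]$. Apply (9) to $g_j=\chi(\theta_j)g$. Its right side tends to zero by Cauchy–Schwarz and step 1. Letting $b\to\infty$ afterwards gives $\mathbb E[(z^2-\gamma)\chi(\theta_k)]\to0$. Since $\mathbb E[z^2\mid k]=\hat z_k^2+M_k$,

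$$\mathbb E[\hat z_k^2\chi(\theta_k)]=\mathbb E[U_k\chi(\theta_k)]+o(1). \tag{20}$$

*4. $(U_k-W_k)_+\to0$.* Let $\psi(t)=t/(1-\gamma+t)$, and use (17) with $\eta_j=\psi(U_j)1_{\{\theta_j\ge\delta\}}$. Where $\theta_j\ge\delta$, the two terms containing $\eta_j$ sum to $U_j\psi(U_j)$. Also $W_j=\theta_j^2\psi(W_j)$. Therefore

$$\mathbb E[\theta_kU_k\psi(U_k)]\le\mathbb E[\hat z_k^2\,\theta_k\psi(W_k)]+\delta+o(1).$$

The factor $\theta_k\psi(W_k)$ is a Lipschitz function of $\theta_k\in[0,1]$. Applying (20) and letting $\delta\to0$, we obtain

$$\limsup\,\mathbb E\big[\theta_kU_k\big(\psi(U_k)-\psi(W_k)\big)\big]\le0 .$$

By step 2, the negative part of the integrand has vanishing mean. Where $U_k\ge W_k$, the integrand is at least $(1-\gamma)\theta_k(U_k-W_k)^2$. Hence $\mathbb E[\theta_k(U_k-W_k)_+^2]\to0$.

It remains to treat small $\theta_k$. Apply (20) with a cutoff $0\le\chi\le1$ that equals one on $[0,\delta]$ and vanishes beyond $2\delta$. This gives

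$$\mathbb E[U_k1_{\{\theta_k\le\delta\}}]\le2\delta A+o(1),$$

which completes step 4 and proves the law. Since $d\lessapprox D_k$, the lower bound on $\mathbb EM_k$ follows.

*5. Optimal layers.* Consider $K=\lfloor d^{-m/2}\rfloor$ independent uniform weights on the style sphere, with uniform priors. By (F3), for each $t<\sqrt{1-d}$, we have $\max_jc_j\cdot\hat s\ge t$ with probability tending to one. Moreover, $f\ge\max_ju_j-\beta^{-1}\log K$, and $\beta^{-1}\log K=o(\sqrt m)$. So an optimal layer has

$$\mathbb Ef\ge\big(\sqrt{1-d}-o(1)\big)\sqrt m .$$

On the other hand, $f=\sum_jy_ju_j-\beta^{-1}\mathrm{KL}(y\|\pi)$, so $\mathbb Ef\le\sqrt m\,\mathbb E\theta_k$. Together with $\theta_k\lessapprox\sqrt{1-d}$, this forces $D_k\to d$ in probability. The law then gives $\mathbb EM_k\to\min(\gamma,d)$. ∎

**Proof of Theorem 2.6(b).** By Theorem 2.7, $\mathbb E\hat z_k^2\to\gamma-d>0$. Put $q=\mathbb E\big|\mathbb E[L\mid k]\big|$, and suppose that $q\to0$ along a subsequence.

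By (F1) and (F2), the law of $z$ given $k$ is the image of $\mathcal N(0,\gamma)$ under an increasing 1-Lipschitz map. Let $t_k$ be the zero of that map. Then $t_k\to0$ in probability, and the positive and negative parts of $z$ satisfy

$$\mathbb E[z_\pm\mid k]\le\mathbb Ez_\pm+|t_k| .$$

The left sides are bounded in $L^2$ and have means $\mathbb Ez_\pm$, so they converge to these means in $L^1$. Thus $\hat z_k\to0$ in probability. Its fourth moment is bounded, so $\mathbb E\hat z_k^2\to0$, a contradiction. Hence $\liminf q>0$.

Give neuron $j$ the readout weight $q\operatorname{sign}\mathbb E[L\mid k=j]$, with zero bias. The inequality $\log(1+e^{-t})\le\log2-t/2+t^2/8$ yields $H_1\le\log2-3q^2/8$. ∎

## 5 Discussion

The assumption of one neuron per cause is essential to SoftHebb's link with label cross-entropy. In the worst case, no choice of temperature or priors reduces the required width by more than a constant factor. The obstacle lies in where learning settles, since two neurons suffice to represent the answer. For Gaussian inputs, the returns from extra neurons follow an exact law: there are asymptotically none up to width $\gamma^{-m/2}$, and each later halving of the squared error costs a further factor of $2^{m/2}$.

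The results have limits. They concern equilibria of the expected updates, and do not cover early stopping or finite learning rates. Convergence of the flow is proved only for bounded inputs. The sharp threshold uses Gaussian inputs whose norm concentrates but is not exactly constant, and it excludes $\beta>e^{cm}$. The example of Section 3 has neither of these last two restrictions. Equation (5) also leaves room for readouts with exponentially large weights.

Finally, both examples rely on the label direction being weak relative to the styles, and the proofs do not apply after whitening. Any general guarantee for narrower SoftHebb layers must therefore draw on further structure in the data, its preprocessing, or the architecture.
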